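# Two removals in the Assignment Problem: a sharp lower bound and a scaling limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Assignment Problem with one point in excess, the optimal matchings obtained by removing a point form a spanning tree and share a Hungarian gauge. We determine how badly this structure fails with two points in excess, for the quadratic cost between a square grid of side $2N+1$ and uniform random points. The obstruction is an alternating sum $J$ of four optimal costs. Let $L\to\infty$ be the logarithm of the ratio of the two relevant distances, both between $N^{2/3}$ and $o(N)$. We prove that $J$ is asymptotically Gaussian, centred at $L/\pi$ with variance $2L/\pi^2$, so that no deterministic pair interaction restores the gauge. When the ratio stays bounded, $J$ converges to a difference of disconnection times in a whole-plane version of the Pete–Wu growth process of $\mathrm{SLE}_2$ excursions. When both point sets are random we prove a weaker statement, a logarithmic lower bound on the expected maximum of $J$.

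## 1. Introduction

### 1.1. An outline of the results

Take $n+1$ points of one kind and $n$ of another, remove a point of the first kind in all possible ways, and solve the resulting assignment problems. Caracciolo, Sicuro and Sportiello [CSS] prove three facts for generic costs. The union of the optimal matchings is a spanning tree. One choice of dual variables, a *simultaneous Hungarian gauge*, certifies all of them. Their sum is an optimal transport plan.

An example on $\mathcal K_{4,2}$ in [CSS, §10] shows that the last fact fails with two removals. This leaves open the possibility that, for large random instances in the plane, the structure survives approximately or after a deterministic correction. We show that it does not, and we find the exact size of the error.

Let $\Omega=[-N-\frac12,N+\frac12]^2$, let $X=\mathbb Z^2\cap\Omega$ be the set of *sites*, and put $n=|X|-2$. Let $Y$ consist of $n$ independent uniform points of $\Omega$. Write $W(a,a')$ for the minimum of $\sum|x-y|^2$ over perfect matchings of $X\setminus\{a,a'\}$ with $Y$. Let $o$ be the origin and $a_*$ a corner of the grid, and set
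$$I(a)=W(o,a)-W(a_*,a),\qquad J(a,a')=I(a)-I(a').$$

The sum of the optimal matchings for the removals $\{o,a\}$ and $\{a_*,a'\}$ has the same marginals as the sum for $\{o,a'\}$ and $\{a_*,a\}$. The two costs differ by $J$. Thus $J\ne0$ contradicts all three facts at once: the union of the four matchings contains a cycle, they have no common gauge, and one of the two sums is not optimal.

**Theorem 1.1.** *In the grid ensemble above, let $a,a'\in X$ depend on $N$, with $|a|\ge N^{2/3}$, $|a'|=o(N)$ and $L=\log(|a'|/|a|)\to\infty$. Then*
$$\frac{\pi J(a,a')-L}{\sqrt{2L}}\ \longrightarrow\ \mathcal N(0,1)\qquad\text{in law.}$$

A simultaneous gauge would make $W$ a sum of one-point terms. The theorem excludes a much wider class of formulas.

**Corollary 1.2.** *Under the same hypotheses, let $P$ be any deterministic function of pairs of sites, and let $f:X\to\mathbb R$ depend arbitrarily on $Y$. Both may depend on $N$. With probability at least $1-C\varepsilon-o(1)$, one of the four pairs $\{b,b'\}$ appearing in $J$ satisfies*
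$$|W(b,b')-f(b)-f(b')-P(b,b')|\ \ge\ \varepsilon\sqrt L .$$

Taking $|a|\sim N^{2/3}$ and $|a'|\sim N^{5/6}$ gives an error of order $\sqrt{\log n}$. By Theorem 1.1 this order is attained on these four pairs.

The error is a sum of contributions from all scales, and we also identify what a single scale looks like. In the growth process of Pete and Wu [PW], a domain is cut by a Poisson stream of $\mathrm{SLE}_2$ chords, and the part containing the origin is kept. Let $\tau(x)$ be the time at which $x$ is cut off in the whole-plane version defined in Section 6.1.

**Theorem 1.3.** *In the grid ensemble, let $N^{2/3}\le r=o(N)$, and let $a_0,\dots,a_m\in X$ satisfy $a_i/r\to x_i\in\mathbb C\setminus\{0\}$. Then*
$$\big(J(a_i,a_0)\big)_{1\le i\le m}\ \longrightarrow\ \big(\tau(x_i)-\tau(x_0)\big)_{1\le i\le m}\qquad\text{in law.}$$

The grid enters through Pick's theorem, and we do not prove these two theorems when $X$ is random too. For that ensemble, which is the one considered in [CSS], we have the following bound.

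**Proposition 1.4.** *Let $X$ instead consist of $n+2$ independent uniform points of $\Omega$, independent of $Y$. Let $o$ and $a_*$ be the sites nearest to the centre and to a corner. Then $\mathbb E\max_{a,a'}J(a,a')\ge c\log n$ for large $n$, with $c>0$.*

### 1.2. The view from Statistical Mechanics

The linearised theory of [CLPS] treats the points as electric charges. It predicts that two removed points at distance $d$ interact through the Coulomb potential $-\frac1\pi\log d$. Theorem 1.1 confirms this at leading order and shows that the interaction is not self-averaging: each factor $e$ in the distance adds $2/\pi^2$ to the variance.

The conjectures of [CSS] concern the geometry of the paths produced by one removal, whereas our results concern energies. Pete and Wu show that the mean disconnection time of their process is a multiple of the Green function up to a bounded error. They ask for discrete models of the process, and suggest Wilson's algorithm at $\kappa=2$. Theorem 1.3 finds its whole-plane version in the ground-state energies of a matching problem.

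Several ingredients have a history. The one-removal tree is the linkage tree of Sturmfels and Zelevinsky [SZ]. The moving gauge of Section 2 is a phase of the Hungarian algorithm; geometrically, it runs along a pencil of tropical curves through $Y$, as in [RST]. The conductances of Section 3 are those in the Hessian of semi-discrete transport [KMT], and Mordant [Mo] uses a related change of variables for independent costs. Our input on discrete harmonic functions is from [BCLR]. The passage to radial $\mathrm{SLE}_2$ follows [LSW] and [YY]. We include it because our graphs change with $N$ and with time.

Throughout, $c$ and $C$ denote positive constants, $\mathbb D$ is the unit disc, and
$$\delta=N^{3/5},\qquad \rho_*=N^{5/8}.$$

## 2. A moving Hungarian gauge

A *gauge* is a vector $\lambda\in\mathbb R^X$. The *Laguerre cell* $V_a$ is the closed convex set of those $y\in\mathbb R^2$ at which $a$ minimises $|a-y|^2-\lambda_a$. The pair $(a,y)$ is *tight* if $y\in V_a$. For $e=\{v,w\}$ put
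$$|e|=|v-w|,\qquad e^*=V_v\cap V_w\cap\Omega,\qquad c_e=|e^*|/|e|.$$
The segment $e^*$ is orthogonal to $e$. A *marked tree* on $O\subseteq X$ is a spanning tree of $O$ together with distinct points $y_e\in Y\cap e^*$, its *marks*.

The alternating sum of the costs around a cycle is a non-constant affine function of $Y$. Hence the costs are almost surely generic, and the tight pairs of a gauge never contain a cycle.

Put $\mathcal E(\lambda)=\sum_a\lambda_a+\sum_{y\in Y}\min_a(|a-y|^2-\lambda_a)$. Every gauge satisfies
$$W(a,a')\ \ge\ \mathcal E(\lambda)-\lambda_a-\lambda_{a'}.\tag{2.1}$$
Suppose that $X$ is split into two marked trees whose marks partition $Y$. Then (2.1) is an equality when $a$ and $a'$ lie in different trees. Indeed, root the trees at $a$ and $a'$, and match each mark to the endpoint of its edge farther from the root.

By [CSS, §3], the simultaneous gauge of the instance $(X\setminus\{a_*\},Y)$ carries a marked tree on $O_0=X\setminus\{a_*\}$. Put $S_0=\{a_*\}$. Choose $\lambda_{a_*}$, as a function of the other weights, so small that $V_{a_*}$ misses $\Omega$.

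Now raise the weights on $S_t$ at unit speed and keep those on $O_t$ fixed. Both trees stay marked until the cell of some $u\in S_t$ reaches the mark $y$ of an edge $vw$ in $O_t$. Only one such pair $(u,y)$ appears at a time, since two would close a cycle.

At that moment we perform a *cut*. Deleting $vw$ splits $O_t$ into a part $O'\ni o$ and a part $B$, say with $v\in B$. We move $B$ to $S_t$, attach it by the edge $uv$ with mark $y$, and continue. Let $t(a)$ be the time at which $a$ leaves $O_t$.

**Lemma 2.1.** $J(a,a')=t(a)-t(a')$.

*Proof.* The tree on $S_t$ has $|S_t|-1$ marks, so $\mathcal E$ increases at unit speed. Use equality in (2.1) for $\{a_*,a\}$ at time $0$ and for $\{o,a\}$ at time $t(a)$. Neither $\lambda_a$ nor $\lambda_o$ has moved in between, so $I(a)=t(a)+\lambda_{a_*}(0)-\lambda_o(0)$. ∎

**Lemma 2.2.** *With probability tending to one, $|y-a|\le\delta$ at all times, for all $a$ and all $y\in V_a\cap\Omega$.*

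*Proof.* The expected squared Wasserstein distance between $n$ uniform points and the uniform measure on the unit square is $O(n^{-1}\log n)$ [AKT, AST]. The triangle inequality gives $\mathbb EW(o,a_*)\le CN^2\log N$. The matching realising $W(o,a_*)$ is tight at all times.

Suppose that $y\in V_a\cap\Omega$ and $d=|y-a|>\delta$. At least $cd^2$ matched sites $b$ lie within $d/10$ of the midpoint of $a$ and $y$. The partner $y'$ of such a site lies in $V_b$, so $(a-b)\cdot(y-y')\ge0$. If $|y'-b|\le d/10$, this product would be at most $d^2(-\frac14+\frac1{10}+\frac1{20}+\frac1{50})<0$. Hence $W(o,a_*)\ge c\delta^4$, and Markov's inequality concludes. ∎

## 3. The exact law of the cuts

### 3.1. The tree and its edge weights

Let $Z(O)$ be the sum of $\prod_ec_e$ over the spanning trees of $O$.

**Lemma 3.1.** *Take any set $O$ of $m+1$ sites, and $m$ independent uniform points of $\Omega$. The simultaneous gauge, with one weight set to zero, has density $m!\,(2|\Omega|)^{-m}Z(O)$. Given the gauge, the marked tree has law $Z(O)^{-1}\prod_e ds_e/|e|$, where $ds_e$ is length on $e^*$.*

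*Proof.* A gauge carrying a marked tree on $O$ equals, up to a constant, minus the vector of the one-removal costs. It is therefore unique. Fix a tree and an assignment of the points to its edges. For $e=\{v,w\}$, the equation $\lambda_v-\lambda_w=|y_e-v|^2-|y_e-w|^2$ gives
$$dy_e=\frac{ds_e\,d(\lambda_v-\lambda_w)}{2|e|}.$$
The differences along a tree are unimodular coordinates for $\lambda$. Summing over trees and assignments gives the claim. ∎

Until the end of the process every cell is non-empty. The cell of the corner $a_*$ is unbounded, and each other cell contains a mark. This has a consequence special to the grid:

> (∗) A lattice point $b$ in the convex hull of sites tight at $y$ is itself tight at $y$.

To see this, write $b=\sum\theta_ia_i$ and $q(a)=|a|^2-\lambda_a$. Tightness of $b$ at some point gives $q(b)\le\sum\theta_iq(a_i)$, which implies tightness at $y$.

**Lemma 3.2.** *Between cuts, for $e\subseteq O_t$ with $c_e>0$ and for all but finitely many $t$, each endpoint of $e^*$ that lies in a cell of $S_t$ contributes $-\frac12$ to $dc_e/dt$. The other endpoints are at rest. The only discontinuities of $c_e$ are* collapses, *in which the cell of a leaf of the tree shrinks to the segment $e^*$.*

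*Proof.* Let $e=\{v,w\}$. By Lemma 3.1, almost surely no three collinear sites of $O_0$ are ever tight at one point.

Suppose that $u\in S_t$, collinear with $v$ and $w$, becomes tight on $e^*$. It does not lie between them, since its cell would have been empty just before. So one of them, say $v$, lies between $u$ and the other, and $V_v$ shrinks to a segment. All the other weights $c_{vw'}$ tend to zero, so $v$ is a leaf. This is a collapse.

A site $u\in S_t$ at distance $d>0$ from the line $vw$ bounds $e^*$ by the constraint $2y\cdot(v-u)\ge\lambda_u+\text{const}$. This bound advances at speed $1/(2d)$. Apart from finitely many times, the sites tight at a moving endpoint are $v$, $w$ and some sites of $S_t$ off the line. The speed is set by one nearest to the line, say $u$.

By (∗), the triangle $uvw$ contains no other lattice point. Pick's theorem gives $d|e|=1$, and the contribution to $dc_e/dt$ is $-1/(2d|e|)=-\frac12$. ∎

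### 3.2. Cuts as loop-erased excursions

Reflect the sites and their weights repeatedly in the sides of $\Omega$. The cells of the resulting diagram are the sets $V_a\cap\Omega$ and their mirror images. On the event of Lemma 2.2 it is a *$\delta$-diagram*, by which we mean a Laguerre diagram of the whole plane in which each cell lies within $\delta$ of its site. Its *skeleton* is the graph formed by the cell boundaries, with conductances $\sigma(e^*)=|e|/|e^*|$.

Let $U$ be a bounded simply connected domain whose boundary consists of edges of the skeleton. An *end* $\zeta$ is an edge in $U$ together with an endpoint on $\partial U$. Call the other endpoint $x_\zeta$. Let $G_U(x,x')$ be the voltage at $x'$ when a unit current flows from $x$ to $\partial U$. The random walk from $x$ leaves through $\zeta$ with probability
$$\omega_x(\zeta)=\sigma(\zeta)G_U(x,x_\zeta).$$

A *chord* is a self-avoiding path in $U$ from one end to another. Let $Z^*(F)$ be the total weight of the spanning trees of the network in $U$, after wiring $\partial U$ and the vertices of $F$ into one point. For a chord $\gamma$ starting with $\zeta$, put
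$$\nu_\zeta(\gamma)=\frac{Z^*(\gamma)}{Z^*(\varnothing)}\prod_{e^*\in\gamma}\sigma(e^*).\tag{3.1}$$
By Wilson's algorithm [LP, Ch. 4], this is $\sigma(\zeta)$ times the law of the loop-erased walk from $x_\zeta$, restricted to walks that do not leave through $\zeta$.

The domain of interest is
$$D_t=\operatorname{int}\Omega\setminus\bigcup_{a\in S_t}V_a .$$
It is connected through the marks of $O_t$. Its complement is connected through the marks of $S_t$ and the unbounded cell of $a_*$. Call an end of $D_t$ *active* if its boundary endpoint lies in the interior of $\Omega$.

**Proposition 3.3.** *Consider the filtration generated by the initial gauge and the sets $O_t$. Collapses do not change $D_t$, unless they end the process. The other cuts are along chords, and occur with intensity*
$$\tfrac12\sum_{\zeta\ \mathrm{active}}\nu_\zeta(d\gamma)\,dt .$$

*Proof.* We show by induction that, given the past, the marked tree on $O_t$ has the law of Lemma 3.1 for the current segments. Between cuts the segments decrease, and there is no cut precisely when all marks lie in the shortened segments. Conditioning on this event preserves the form of the law.

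A cut through $e$ with parts $O'$ and $B$ therefore has rate
$$-\frac{dc_e}{dt}\cdot\frac{Z(O')Z(B)}{Z(O_t)}.$$
The law is a product, so after such a cut the tree on $O'$ again has the stated law. The same holds after the removal of a collapsed leaf, whose cell is already covered by a cell of $S_t$.

The network in $D_t$, with its boundary wired, is the planar dual of the graph on $O_t$, and the conductances are reciprocal. The interface between $O'$ and $B$ is a chord $\gamma$, and duality identifies $Z(O')Z(B)/Z(O_t)$ with (3.1). Lemma 3.2 supplies the factor $\frac12$ for each active end. ∎

### 3.3. A martingale

Fix a vertex $z\in U$ and write $\omega=\omega_z$. Define
$$g(U)=2\pi G_U(z,z),\qquad \Delta(\gamma)=g(U)-g(U\setminus\gamma),$$
with $g(U\setminus\gamma)=0$ if $z\in\gamma$.

**Lemma 3.4.** *For a set $A$ of ends not containing $\zeta$,*
$$\int\Delta(\gamma)\,\mathbf 1\{\gamma\text{ finishes in }A\}\,\nu_\zeta(d\gamma)=2\pi\,\omega(\zeta)\,\omega(A).$$

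*Proof.* Put $x=x_\zeta$. Both sides vanish if $x\in\partial U$, so assume otherwise. Kirchhoff's formula reads $G_{U\setminus\gamma}(z,z)=Z^*(\gamma\cup z)/Z^*(\gamma)$ for $z\notin\gamma$. For the loop-erased walk $\gamma$ from $x$, Wilson's algorithm with $z$ wired to the boundary then gives
$$\mathbb E\big[G_{U\setminus\gamma}(z,z);\ \gamma\text{ finishes in }A\big]=G_U(z,z)\big(\omega_x(A)-\mathbb P_x(\text{hit }z)\,\omega(A)\big).$$
Subtracting this from $G_U(z,z)\,\omega_x(A)$ leaves $G_U(x,z)\,\omega(A)$. Multiply by $2\pi\sigma(\zeta)$. ∎

From now on $z$ is a vertex of the initial cell of $o$, and $\rho(U)$ is the conformal radius at $z$. Put $\rho_t=\rho(D_t)$ and $g_t=g(D_t)$, and let $\alpha_t$ be the $\omega$-measure of the active ends. Let $T(r)$ be the first time at which $\rho_t\le r$.

We stop the process at $T(\rho_*)$, or earlier if the bound of Lemma 2.2 fails. Before stopping, $z$ and the cell of $o$ lie on the same side of every cut. At the last cut we evaluate $\rho$ and $g$ on the side of $z$.

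**Corollary 3.5.** *The stopped process $g_t+\pi\int_0^t\alpha_s\,ds$ is a martingale.*

*Proof.* By Kirchhoff's formula, $g_t$ is a ratio of polynomials in the $c_e$ with denominator $Z(O_t)$, and it does not depend on the weight of a pendant edge. It is therefore continuous between cuts and at collapses.

The derivative of an effective resistance with respect to the resistance of an edge is the square of the current in that edge. So between cuts $g_t$ decreases at rate $\pi\sum\omega(\zeta)^2$, summed over active ends. By Proposition 3.3 and Lemma 3.4, the cuts contribute the mean rate $\pi\sum\omega(\zeta)(1-\omega(\zeta))$. The total is $\pi\alpha_t$. ∎

## 4. Random walk on a Laguerre diagram

The skeleton is the singular set of the convex piecewise linear function
$$\Phi(y)=\max_a\big(a\cdot y-\tfrac12(|a|^2-\lambda_a)\big).$$
The conductance of an edge is the jump of $\nabla\Phi$ across it divided by its length. In a $\delta$-diagram, $\nabla\Phi(y)=y+O(\delta)$. The divergence theorem therefore gives, for every disc $B$ of radius $s\ge\delta$,
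$$\sum_{e^*\subset B}|e|\,|e^*|\le Cs^2.\tag{4.1}$$

In the language of [BCLR], the skeleton is a Tutte embedding with Maxwell–Cremona potential $\Phi$. We use Theorems 1 and 2 of that paper, for the limit potential $|y|^2/2$.

> Along any sequence of $\delta$-diagrams rescaled so that $\delta\to0$, the solutions of the discrete Dirichlet problem in a fixed disc, with fixed continuous data, converge uniformly to the harmonic solution. The discrete Green functions converge to the Green function of the disc, uniformly away from the diagonal.

Since the sequence is arbitrary, all the estimates below are uniform over diagrams. The exit law from a disc centred at the walker becomes uniform. Comparing successive exits from small discs with those of Brownian motion, as in [BG], shows that the walk converges to Brownian motion up to parametrisation.

In particular, a walk crossing an annulus of radii $s$ and $4s$, with $s\ge C\delta$, surrounds the centre with probability at least $c$. The probability of going from radius $s$ to radius $s'$ without such a loop is thus at most $C(s/s')^c$. We call this the *loop estimate*.

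By the maximum principle, a harmonic function admits from each vertex a path to the boundary along which it does not decrease, and one along which it does not increase. A loop around the vertex meets both. This gives the Harnack inequality and Hölder decay of oscillations, above the scale $C\delta$.

Let $\varphi:U\to\mathbb D$ be conformal with $\varphi(z)=0$. Put $h(r)=2\pi G_{B(z,r)}(z,z)$ and $\mathsf P(w,\xi)=(1-|w|^2)/|w-\xi|^2$.

**Lemma 4.1.** *Let $\delta/\rho(U)\to0$, and let $x,x'$ be vertices whose images stay in a compact subset of $\mathbb D$.*

1. *The image of the walk from $x$ is close in law, up to parametrisation, to Brownian motion from $\varphi(x)$ stopped on $\partial\mathbb D$.*
2. *If $\varphi(x)$ and $\varphi(x')$ stay apart, then $G_U(x,x')-G_{\mathbb D}(\varphi(x),\varphi(x'))\to0$. Moreover $g(U)-h(\rho(U)/8)\to\log8$.*
3. *If $\omega(\zeta)>0$, then $\omega_x(\zeta)/\omega(\zeta)-\mathsf P(\varphi(x),\varphi(\zeta))\to0$.*

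*Proof.* Rescale so that $\rho(U)=1$.

(1) Beurling's estimate gives $\operatorname{diam}\varphi(\beta)\le C(\operatorname{diam}\beta)^{1/2}$ for every curve $\beta\subset U$. Couple the walk with a Brownian motion to within $\eta$ in a large disc. Their images are within $C\sqrt\eta$ until the Brownian motion comes within $2\eta$ of $\partial U$. By the loop estimate, with probability close to one this happens inside the large disc, and both then leave $U$ before moving a further distance $\sqrt\eta$.

(2) For a large disc $B$ about $z$, we have
$$G_{U\cap B}(x,x')=G_B(x,x')-\mathbb E_xG_B(\text{exit point from }U\cap B,\ x').$$
This is close to its Brownian counterpart, by [BCLR] and the coupling.

Let $m$ be the maximum of $G_U(\cdot,x')$ on the boundary of a small disc about $x'$. The difference $G_U-G_{U\cap B}$ is at most $m$ times the probability of leaving $B$ before $U$. At a maximiser this gives $m\le C+m/2$. So $m$ is bounded, and the difference is small for large $B$. The diagonal statement follows by stopping the walk on leaving $B(z,1/8)$.

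(3) This is the analogue of [YY, Lemma 1.2], and we argue as in [CS]. Let $M(x)=\omega_x(\zeta)/\omega(\zeta)$, and assume that $\varphi(\zeta)\to\xi$. Take a vertex $v$ with $M(v)>0$ and $|\varphi(v)-\xi|>\varepsilon$. Some path from $v$ to $\zeta$ has $M\ge M(v)$ throughout.

Start a walk at a vertex $x_0$ with image near $(1-\varepsilon/2)\xi$. By (1), for each of the two boundary arcs of $\mathbb D\cap\{\varepsilon/4<|w-\xi|<\varepsilon\}$, the walk has probability at least $c$ of staying in this region and exiting through that arc. Two such trajectories, one for each arc, separate $v$ from $\zeta$. The path therefore meets all the trajectories of one kind, and $M(x_0)\ge cM(v)$.

By Harnack's inequality, $M\le C_\varepsilon$ outside the $\varepsilon$-neighbourhood of $\xi$. Subsequential limits of $M\circ\varphi^{-1}$ exist by the oscillation bound. They are harmonic, equal $1$ at the origin, and vanish on $\partial\mathbb D\setminus\{\xi\}$ by (1). The only such positive function is $\mathsf P(\cdot,\xi)$. ∎

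Likewise $h(kr)-h(r)\to\log k$ as $\delta/r\to0$, locally uniformly in $k>0$. The network inside $D_t$ is a part of the initial one. Thus, with $h$ computed in the initial diagram,
$$g_t=h(\rho_t)+o(1)\qquad\text{uniformly while }\rho_t\ge\rho_*.\tag{4.2}$$
To centre the Gaussian limit, we need an estimate on $h$ across many scales.

**Lemma 4.2.** *For $\rho_*\le r\le R\le5N$ we have $h(R)-h(r)=\log(R/r)+O(1)$.*

*Proof.* Translate $z$ to the origin. We may assume that $R=2^kr$ with $k\ge2$. Put $G=G_{B(0,R)}(0,\cdot)$. The difference of the Green functions for the radii $2^{j+1}r$ and $2^jr$ is non-negative, bounded at the origin, and harmonic in $B(0,2^jr)$. For $j\ge2$ its oscillation on $B(0,2r)$ is at most $C2^{-cj}$. Hence
$$2\pi G(x)=h(R)-h(r)+O(1)\qquad(r/4\le|x|\le2r),$$
and the right side is $O(\log N)$.

Take a smooth radial subharmonic function $f$, equal to $\log|y|$ for $|y|\ge r$ and constant for $|y|\le r/2$, with $|D^2f|\le C|y|^{-2}$. Write $d$ for differences along edges. Then
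$$\sum\sigma\,df\,dG=f(0)-\mathbb E_0f(\text{exit point})=-\log(R/r)+O(1).$$

For an edge $e^*$ with unit direction $\mathbf n$, put $j(e^*)=\int_e\nabla f\cdot\mathbf n$. The segments $e$ divide the plane into polygons, one for each vertex of the skeleton. The divergence of $j$ at a vertex is the integral of $\nabla^2f$ over its polygon. Since $\nabla^2f$ is non-negative with mass $2\pi$, summation by parts gives
$$\sum j\,dG=-\big(h(R)-h(r)\big)+O(1).$$

Finally $|\sigma\,df-j|\le C\delta|e|/|y|^2$ on an edge at $y$, and both terms vanish for $|y|\le r/3$. The energy of $G$ outside $B(0,r/4)$ is at most its maximum there, which is $O(\log N)$. By Cauchy–Schwarz and (4.1), the two sums differ by at most
$$C\delta\sqrt{\log N}\,\Big(\sum_{|y|\ge r/4}\frac{|e|\,|e^*|}{|y|^4}\Big)^{1/2}\le C\,\frac\delta r\sqrt{\log N}=o(1).\qquad∎$$

The last lemma of this section says that a point lying behind a narrow passage is cut off quickly.

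**Lemma 4.3.** *For every $m$ there is an $H$ with the following property. Let $p\in U$ lie in the interior of a cell, at hyperbolic distance at least $H$ from $z$. If $\delta/\rho(U)$ and $1-\omega(A)$ are small enough, then*
$$\sum_{\zeta\in A}\nu_\zeta(\gamma\text{ separates }p\text{ from }z)\ge m .$$

*Proof.* Map $U$ onto the strip $|\operatorname{Im}w|<1$, sending $z$ to $0$ and $p$ to the positive real axis. For large $H$, many of the disjoint boxes $Q_j=\{|\operatorname{Re}w-3j|<1\}$ lie between these two points. An excursion from the top to the bottom inside $Q_j$ has a separating loop erasure. It suffices to show, for each fixed $j$, that such excursions starting in $A$ have asymptotic mass at least $c$, with $c$ independent of $j$.

Let $K$ be the set of vertices within $1/4$ of $3j$, and let $x$ be a vertex near $3j+\frac12$. For $v\in K$, consider the probability that the walk from $v$ stays in $Q_j$, never returns to $K$, and leaves through an end of $A$ on the top. Let $k(v)$ be this probability times the total conductance at $v$.

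By the last-exit decomposition, Lemma 4.1(1) and Harnack's inequality, $\sum_vG_U(x,v)k(v)\ge c$. Lemma 4.1(2) then gives $\sum_vk(v)\ge c$. By reversibility, $k(v)$ is the mass of the excursions from $A$ on the top that first enter $K$ at $v$, without having left $Q_j$. Each continues to the bottom inside $Q_j$ with probability at least $c$. ∎

## 5. The limit of a single cut

The *capacity* of a path $\gamma$ attached to $\partial U$ is $\operatorname{cap}\gamma=\log\big(\rho(U)/\rho(U\setminus\gamma)\big)$. As $\delta/\rho(U)\to0$, each edge adds $o(1)$ to a path of bounded capacity, by Beurling's estimate. Lemma 4.1(2) therefore gives, for each fixed $s$ and uniformly in $\gamma$,
$$\min(\Delta(\gamma),s)=\min(\operatorname{cap}\gamma,s)+o(1).\tag{5.1}$$

The continuum counterpart of $\nu_\zeta/\omega(\zeta)$ is the following measure on chords of $\mathbb D$:
$$\nu=\int_0^{2\pi}\mathrm{SLE}_2^{\,1\to e^{i\theta}}\ \frac{2\,d\theta}{|1-e^{i\theta}|^2}.$$

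We use [SW, Theorem 3 and eq. (9)]; see also [PW, §2.2]. Let $\varphi_s$ be the radial Loewner maps and $\xi_s$ the driving point. On $\{\operatorname{cap}>s\}$, the initial segment of capacity $s$ of $\mathrm{SLE}_2^{\,1\to w}$ has density
$$|\varphi_s'(w)|\,\frac{|1-w|^2}{|\xi_s-\varphi_s(w)|^2}$$
with respect to radial $\mathrm{SLE}_2$ from $1$. Integrating over $w$, the corresponding density for $\nu$ is
$$R_s=\int_{\varphi_s(\partial\mathbb D\setminus\{1\})}\frac{2\,|dw|}{|w-\xi_s|^2}.\tag{5.2}$$

The same references show that the capacity of the chord is the exit time from $(0,2\pi)$ of the diffusion with generator $f''-\cot(\theta/2)f'$. This generator sends $1-\cos\theta$ to $-1$, so the mean exit time is $m_1=1-\cos\theta$. The second moment is $2\mathcal Gm_1$, where $\mathcal G$ is the Green operator of the diffusion. This operator is symmetric for the measure $d\theta/(1-\cos\theta)$, which is the weight in the definition of $\nu$. Hence
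$$\int\operatorname{cap}\,d\nu=2\pi,\qquad\int\operatorname{cap}^2d\nu=\int_0^{2\pi}\frac{2m_1^2\,d\theta}{1-\cos\theta}=4\pi.\tag{5.3}$$

The first value is exactly the constant in Lemma 3.4. Because of this, a one-sided estimate will be enough to prove convergence.

**Proposition 5.1.** *Let $\delta/\rho(U)\to0$ and $\omega(\zeta)>0$, and rotate so that $\varphi(\zeta)=1$. Regard chords as stopped Loewner chains. For all but countably many $\varepsilon>0$, the image of $\nu_\zeta/\omega(\zeta)$ converges weakly to $\nu$ on $\{\operatorname{cap}>\varepsilon\}$, and*
$$\limsup\Big(2\pi\omega(\zeta)+\frac1{\omega(\zeta)}\int_{\operatorname{cap}\le\varepsilon}\Delta\,d\nu_\zeta\Big)\le\int_{\operatorname{cap}\le\varepsilon}\operatorname{cap}\,d\nu.\tag{5.4}$$

*Proof.* Let $\eta$ be a self-avoiding path starting with $\zeta$, with its tip inside $U$. Let $F(\eta)$ be the probability that it belongs to the wired spanning tree. A superscript $\eta$ refers to the domain $U\setminus\eta$, and $A$ denotes the set of its ends on $\partial U$.

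The branch of the tree from $x$ to the boundary finishes along $\eta$ with probability $F(\eta)\,\omega^\eta_x(\mathrm{tip})$. By (3.1), the restriction of $\nu_\zeta$ to chords extending $\eta$ is $F(\eta)$ times the chord measure of $U\setminus\eta$ from the tip to $A$.

Let $Q$ be the law of the reversed branch from $z$, conditioned to use $\zeta$. When $Q(\eta)>0$ we obtain
$$\frac{\nu_\zeta(\gamma\text{ extends }\eta)}{\omega(\zeta)}=R(\eta)\,Q(\eta),\qquad R(\eta)=\frac{\sum_{\zeta'\text{ at the tip}}\sigma(\zeta')\,\omega^\eta_{x_{\zeta'}}(A)}{\omega^\eta_z(\mathrm{tip})}.$$

*The limit of $Q$.* For $x$ near $z$, the ratio $M(x)=\omega^\eta_x(\mathrm{tip})/\omega^\eta_z(\mathrm{tip})$ is a $Q$-martingale as $\eta$ grows. Up to bounded capacity, Lemma 4.1(3) shows that it equals $\mathsf P(\varphi_s(w),\xi_s)+o(1)$, where $w=\varphi(x)$. Taking the first Fourier coefficient on a small circle gives a bounded martingale of the form $e^s\xi_s+o(1)$.

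Its squared modulus is $e^{2s}+o(1)$ and its steps tend to zero. By Aldous's criterion it is tight, with continuous limits. In a limit, $e^{s+i\vartheta_s}$ is a continuous martingale. By Itô's formula, $\vartheta$ is then a local martingale with quadratic variation $2s$. So the driving function under $Q$ converges to that of radial $\mathrm{SLE}_2$, and we may assume that it does so almost surely.

*A lower bound on $R$.* For a set $K$ of vertices, $\omega^\eta_x(A)$ is at least the probability of hitting $K$ from $x$, times $\min_{v\in K}\omega^\eta_v(A)$. Decompose that probability according to the last visit $v_K$ to $K$. This gives
$$R(\eta)\ \ge\ \min_{v\in K}\omega^\eta_v(A)\cdot\mathbb E^\eta_z\Big[\frac{M(v_K)}{G^\eta(z,v_K)};\ \text{the walk hits }K\Big].\tag{5.5}$$

Stop $\eta$ when its capacity first exceeds $s$. Let $\Gamma$ be a compact subarc of the limiting arc in (5.2). By convergence of the driving functions, a neighbourhood of $\Gamma$ in the circle eventually corresponds to $\partial U$. In the conformal coordinate of $U\setminus\eta$, take
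$$K=\{\varrho\le|w|\le\tfrac12(1+\varrho),\ w/|w|\in\Gamma\}.$$

Apply Lemma 4.1 and then let $\varrho\to1$. The minimum in (5.5) tends to $1$, the law of $v_K$ tends to $|dw|/2\pi$ on $\Gamma$, and $M/G^\eta$ tends to $4\pi/|w-\xi_s|^2$. Exhausting the arc gives $\liminf R(\eta)\ge R_s$.

*No mass is left over.* Stopped Loewner chains, with capacity in $[0,\infty]$, form a compact space. By Lemma 3.4 and (5.1), our measures have subsequential vague limits $\nu'$ on $\{\operatorname{cap}>0\}$, and $\int\operatorname{cap}\,d\nu'\le2\pi$.

By Fatou's lemma, for almost every $s$, $\nu'$ dominates $\nu$ on the subsets of $\{\operatorname{cap}>s\}$ determined by the chain up to $s$. Integrating over $s$ and using (5.3) forces equality, so $\nu'=\nu$. Finally, subtract the contribution of $\{\operatorname{cap}>\varepsilon\}$ from the identity
$$2\pi\omega(\zeta)+\frac1{\omega(\zeta)}\int\Delta\,d\nu_\zeta=2\pi$$
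to obtain (5.4). ∎

**Lemma 5.2.** *For large $N$ and $0\le s\le\frac12\log(\rho(U)/\rho_*)$,*
$$m(s):=\int(\Delta-s)_+\,d\nu_\zeta\ \le\ C\,\omega(\zeta)\,e^{-cs}.$$

*Proof.* Stop the chord at the first initial segment $\eta$ with $\Delta(\eta)>s$. Then $\Delta(\eta)\le s+1$ and $\rho(U\setminus\eta)\ge c\rho_*$. By Lemma 3.4 in $U\setminus\eta$, the conditional mean of the remaining decrease of $g$ is $2\pi\omega^\eta_z(A)/R(\eta)$, or zero if $\omega_z^\eta(\mathrm{tip})=0$.

This mean is bounded, by Harnack's inequality and (5.5) with $K=\{\frac12\le|w|\le\frac23\}$. Hence $m(s)\le C\nu_\zeta(\Delta>s)=-Cm'(s)$ for almost every $s$, while $m(0)\le2\pi\omega(\zeta)$. ∎

Ends with $\omega(\zeta)=0$ produce only chords with $\Delta=0$, by Lemma 3.4. By (5.1) these have capacity $o(1)$.

## 6. The scaling limit

### 6.1. The whole-plane growth process

Let $\mu$ be the average of $\nu$ over rotations; this is the excursion measure of [PW] at $\kappa=2$. Identify a chord with the conformal map $f$ from $\mathbb D$ onto the component of the origin, normalised by $f(0)=0$ and $f'(0)>0$.

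The function $-\log(f(w)/w)$ has non-negative real part and equals $\operatorname{cap}f$ at the origin. So $|f(w)-w|\le C_\varrho\operatorname{cap}f$ for $|w|\le\varrho<1$. Together with the Schwarz–Pick lemma, this gives:

> (∗∗) Deleting factors of total capacity $\varepsilon$ from a composition of normalised maps changes it by at most $C_\varrho\,\varepsilon$ on $|w|\le\varrho$.

Take a Poisson process of pairs $(t,f)$ with intensity $\frac12dt\otimes\mu$. Let $F_{s,t}$ be the composition of the maps with times in $(s,t]$, the earliest being outermost. It is well defined by (∗∗) and (5.3). The domains $F_{0,t}(\mathbb D)$ form the Pete–Wu process, run at half speed.

For the whole-plane version, let $t$ range over $\mathbb R$. Add at time $0$ an independent map $f_0$ with law $\frac1{2\pi}\operatorname{cap}f\,\mu(df)$. Put $\mathsf r_0=e^{-V\operatorname{cap}f_0}$, with $V$ independent and uniform on $[0,1]$, and define $\mathsf r_t$ at other times by $\mathsf r_t/\mathsf r_s=F_{s,t}'(0)$. Set
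$$\mathcal D_t=\Big(\lim_{s\to-\infty}\mathsf r_sF_{s,t}\Big)(\mathbb D),\qquad\tau(x)=\inf\{t:x\notin\mathcal D_t\}.$$

The limit exists because $F_{s,t}\to0$, while Koebe's theorem gives $\psi(w)=\psi'(0)\,w\,(1+O(|w|))$ uniformly over univalent $\psi$ with $\psi(0)=0$.

Now start the one-sided process in any simply connected domain of conformal radius $k$. Shift time so that the radius passes below $1$ at time $0$. As $k\to\infty$, this process converges to $(\mathcal D_t)$. Indeed, the capacity is a driftless non-arithmetic subordinator of mean $\pi$. The compensation formula and the renewal theorem [Be] give the size-biased jump, the uniform variable $V$, and the Poisson process around it. The Koebe estimate removes the dependence on the initial shape.

### 6.2. Convergence

**Lemma 6.1.** *Let $N^{2/3}\le r=o(N)$. For the stopped process,*
$$\mathbb E\int(1-\alpha_t)\,\mathbf 1\{\rho_t\le r\}\,dt\le C,\qquad\limsup_{N\to\infty}\mathbb P\big(\rho_{T(r)}<e^{-s}r\big)\le Ce^{-cs}.$$

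*Proof.* By Propositions 3.3 and 5.1, cuts of capacity greater than $1$ occur at rate at least $c\alpha_t$. So the integral of $\alpha_t$ over the times at which $\log\rho_t$ lies in a given unit interval has bounded expectation.

The inactive ends lie on $\partial\Omega$, while $\partial D_t$ comes within $\rho_t$ of $z$. The loop estimate gives
$$1-\alpha_t\le C(\rho_t/N)^c.\tag{6.1}$$
Summing over unit intervals proves the first bound.

Between cuts, $D_t$ varies continuously in the Carathéodory sense, so an overshoot requires a cut. A cut from $\rho_t\in[e^jr,e^{j+1}r]$ to below $e^{-s}r$ has $\Delta\ge j+s-C$, by Lemma 4.2. By Lemma 5.2, used at $(j+s)/2$, its rate is at most $C\alpha_te^{-c(j+s)}$. Now sum over $j\ge0$. ∎

**Proposition 6.2.** *Under the hypotheses of Theorem 1.3, the variables $t(a_i)-T(r)$ converge jointly in law to the $\tau(x_i)$.*

*Proof.* Fix a large $k$ and start at time $T(kr)$. By Lemma 6.1, the conformal radius is then at least $\sqrt k\,r$, except on an event whose probability is small for large $k$. From this time on, $\alpha_t\to1$ uniformly, by (6.1).

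Read each cut in the conformal coordinate of the current domain. By Lemma 4.1(1), the image of $\omega$ tends to the uniform measure on the circle. By Propositions 3.3 and 5.1, the compensator of the cuts of capacity greater than $\varepsilon$ converges to the restriction of $\frac12dt\otimes\mu$. These cuts therefore converge to a Poisson process independent of the past [JS, Ch. VIII].

By (5.4), the remaining cuts and the continuous motion together decrease $g_t$ at a mean rate that vanishes as $N\to\infty$ and then $\varepsilon\to0$. By (4.2), their total capacity over a bounded time interval vanishes in probability. By (∗∗), the transition maps between the domains converge to the maps $F_{s,t}$.

Let $k\to\infty$ and use Section 6.1. The domains $(D_{T(r)+t}-z)/r$ converge in law to $\mathcal D_t$ in the Carathéodory sense, jointly over rational $t\ne0$. We may assume that the convergence is almost sure.

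Let $a/r\to x$. If $x\in\mathcal D_t$, then eventually $D_{T(r)+t}$ contains the disc of radius $\delta$ about $a$, and hence $V_a\cap\Omega$. So $t(a)>T(r)+t$, which gives the lower bound.

If $x\notin\mathcal D_t$, the hyperbolic distance from $z$ to whatever remains of the cell of $a$ tends to infinity. By monotonicity this holds uniformly at all later times. By Lemma 4.3, as long as $a$ remains in $O$, cuts separating its cell from $z$ occur at a rate tending to infinity.

Up to the stopping time there is at most one such cut, so the integral of this rate has expectation at most $1$. Hence, for each $\varepsilon>0$, the probability that $x\notin\mathcal D_t$ and $t(a)>T(r)+t+\varepsilon$ tends to zero. This gives the upper bound. ∎

Theorem 1.3 follows from Proposition 6.2 and Lemma 2.1.

## 7. The size of the fluctuations

*Proof of Theorem 1.1.* Put $T_1=T(|a'|)$ and $T_2=T(|a|)$, and write $O_{\mathbb P}(1)$ for a tight error. Apply Proposition 6.2 at both scales, along subsequences on which the directions of $a$ and $a'$ converge. With Lemma 2.1 this gives
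$$J=T_2-T_1+O_{\mathbb P}(1).\tag{7.1}$$
By (4.2) and Lemmas 4.2 and 6.1,
$$g_{T_1}-g_{T_2}=L+O_{\mathbb P}(1).\tag{7.2}$$

Work on the interval from $T_1$ to $\min(T_2,T_1+L)$. Let $\mathcal M_t$ be the compensated sum of $\min(\Delta,L^{1/4})$ over the cuts. Here $\rho_t/\rho_*\ge N^{1/24}$, so Lemma 5.2 applies up to $s=L^{1/4}$. The part removed by the truncation has expectation at most $CLe^{-cL^{1/4}}=o(1)$. Corollary 3.5 and Lemma 6.1 give, uniformly on the interval,
$$g_{T_1}-g_t=\pi(t-T_1)+\mathcal M_t+O_{\mathbb P}(1).\tag{7.3}$$

The predictable quadratic variation of $\mathcal M$ grows at rate
$$\frac12\sum_{\zeta\ \mathrm{active}}\int\min(\Delta,L^{1/4})^2\,d\nu_\zeta=\frac12\int\operatorname{cap}^2d\nu+o(1)=2\pi+o(1).$$
Indeed, the cuts with $\Delta\le\varepsilon$ contribute at most $\pi\varepsilon$ by Lemma 3.4. The large cuts are controlled by Lemma 5.2, and the rest converge by Proposition 5.1 and (5.1).

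In particular $\sup_t|\mathcal M_t|=O_{\mathbb P}(\sqrt L)$. Comparing (7.2) with (7.3), we find that $T_2<T_1+L$ with probability tending to one, and that $(T_2-T_1)/L\to1/\pi$ in probability. The total quadratic variation of $\mathcal M$ is thus $(2+o(1))L$ in probability, and its jumps are at most $L^{1/4}$.

By the martingale central limit theorem [JS, Ch. VIII], $\mathcal M_{T_2}/\sqrt{2L}$ converges to $\mathcal N(0,1)$. Equations (7.1)–(7.3) give $\pi J-L=-\mathcal M_{T_2}+O_{\mathbb P}(1)$, which proves the theorem. ∎

*Proof of Corollary 1.2.* The function $f$ cancels from the alternating sum. If all four errors are below $\varepsilon\sqrt L$, then $J$ lies in a deterministic interval of length $8\varepsilon\sqrt L$. The limit law in Theorem 1.1 has a bounded density, so this event has probability at most $C\varepsilon+o(1)$, uniformly in the position of the interval. ∎

## 8. The case of two random sets

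For general sites, the rate $\frac12$ in Lemma 3.2 becomes $1/(4\operatorname{area}(uvw))$. Extending the two theorems would require averaging this factor along the boundary of $D_t$, which we have not done. A bound on the first moment needs no such averaging.

*Proof of Proposition 1.4.* Condition on $X$, and normalise gauges by $\lambda_o=0$. Put $s=\lambda_{a_*}$. Suppose that $\lambda$ carries two marked trees that split $X$, use all of $Y$, and separate $o$ from $a_*$. By (2.1) and its equality case, every other site $b$ satisfies
$$\lambda_b=W(o,a_*)+\max\{-W(a_*,b),\ s-W(o,b)\}.$$
So $(Y,s)$ determines $\lambda$. It also determines the two trees, except at the finitely many $s$ for which a tight path joins $o$ to $a_*$.

If the tree of $o$ contains another site $a$, and the tree of $a_*$ contains another site $a'$, then $I(a')\le s\le I(a)$. Thus $s$ is confined to an interval of length $\max J$.

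Let $Z'$ be the total weight of the two-tree forests that separate $o$ from $a_*$ and have no singleton. The change of variables of Lemma 3.1, now from $(Y,s)$ to the gauge and the marks, gives
$$\mathbb E\max J\ \ge\ \frac{n!}{(2|\Omega|)^n}\int Z'\,d\lambda\ \ge\ \frac{2|\Omega|}{n+1}\,\mathbb E'\frac{Z'}{Z(X)}.$$
Under $\mathbb E'$, the vector $\lambda$ is the simultaneous gauge between $X$ and $n+1$ uniform points.

Let $c(a)$ be the sum of the $c_e$ at $a$, so that $Z(X)\ge c(a)Z(X\setminus\{a\})$. Kirchhoff's formula, for the network on $X$ with conductances $c_e$, gives
$$\frac{Z'}{Z(X)}\ \ge\ R_{\mathrm{eff}}(o,a_*)-\frac1{c(o)}-\frac1{c(a_*)}.$$

Now average over $X$. With probability tending to one, every disc centred in $\Omega$, of radius $d$ between $\delta/10$ and $N$, contains at least $cd^2$ sites. The proof of Lemma 2.2 then shows that $\lambda$ gives a $\delta$-diagram with probability tending to one.

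On this event, short together all the sites of $B(0,10\delta)$ except $o$, and all the sites outside $B(0,N/2)$ except $a_*$. By the series law, the last display is at least the resistance of the annulus between these discs. The function $\log|x|$, truncated at the two radii, changes by at least $c\log N$ across the annulus. By (4.1) its energy is at most $C\log N$. The resistance is therefore at least $c\log N$. ∎
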